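# The heteroscedastic law of large numbers characterizes the Fréchet mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köstenberger and Stark proved a concentration inequality for the inductive mean of independent, not necessarily identically distributed random variables in a Hadamard space. It is expressed through the Fréchet means of the observations. We show that it cannot be extended to any other notion of expectation that fixes point masses and is 1-Lipschitz for the 1-Wasserstein distance. In every Hadamard space, and for every such expectation, the inequality fails for all estimators and all constants. If the space is locally compact and its geodesics extend, no estimator is even consistent for all bounded independent samples with a common expectation. This applies to the axiomatic mean of Es-Sahib and Heinich on positive definite matrices of size at least two. On the tripod we compute its asymptotic bias in an example, using Kreweras' ballot problem. Finally, we show that the Lipschitz constant 1 cannot be replaced by any larger number.

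## 1 Introduction

A Hadamard space carries many notions of average. Besides the Fréchet mean, there are the inductive mean of Sturm [21], the axiomatic mean of Es-Sahib and Heinich [5] and Navas [17], and Hansen's mean [8, 11]. Each of them is a sequence of maps $T_n:H^n\to H$ with

$$T_n(x,\dots,x)=x,\qquad d\big(T_n(x_1,\dots,x_n),T_n(y_1,\dots,y_n)\big)\le\frac1n\sum_{k=1}^n d(x_k,y_k). \tag{1}$$

Köstenberger and Stark [12] studied the stability of these means. They observed that a Cesàro lemma is available for all of them. For the inductive mean $T_n=S_n$ they proved much more. Let $X_1,\dots,X_n$ be independent and square integrable with Fréchet means $\mu_1,\dots,\mu_n$, and let $\mu\in H$. By [12, Theorem 1], there is an absolute constant $C$ such that

$$\mathbb E\,d(T_n,\mu)^2\le C\Big(\frac{D_n}{n}\sum_{k=1}^n d(\mu_k,\mu)+\frac1{n^2}\sum_{k=1}^n\mathbb E\,d(X_k,\mu_k)^2\Big), \tag{2}$$

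where $D_n=\max_{k\le n}\max\{d(\mu_k,\mu),\mathbb E\,d(X_k,\mu_k)\}$.

Related positive results are now plentiful. Kendall and Le [10] proved limit theorems for Fréchet means of non-identically distributed data. Finite sample bounds are due to Brunel and Serres [3] and Schötz [20], and Rico and Schötz [19] treat dependent data. Pischke [18] gives a quantitative $L^1$ strong law for the inductive mean. In all of these results the target minimizes an expected loss.

A mean satisfying (1) may, however, converge on i.i.d. samples to a population value of its own. It is then natural to ask for (2) with $\mu_k$ equal to that population value. We show that this is impossible unless the population value is the Fréchet mean, even if the estimator may be chosen freely.

The closest earlier results we know come from location theory on trees. Holzman [9] characterized the least squares point of a tree network by three axioms. Further characterizations on trees, based on consistency under the merging of samples, appear in [6, 16]. In statistics this consistency property is called convexity of level sets, see [7]. We do not know of a corresponding characterization in general Hadamard spaces.

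Our contributions are the following.

1. Theorem 1 is a lower bound that holds in every Hadamard space, for every contracting expectation other than the Fréchet mean, and for every estimator. It rules out (2), and also its weakenings to an arbitrary modulus of continuity. No compactness, dimension or smoothness assumption is needed.
2. Theorem 2 concerns locally compact Hadamard spaces with extendable geodesics. There, consistency for independent samples with a common expectation already singles out the Fréchet mean among contracting expectations.
3. Propositions 1 and 2 show that the axiomatic mean fails this test on the two families of spaces simulated in [12]: open books with at least three sheets, and positive definite matrices of size at least two.
4. Proposition 3 shows that the contraction hypothesis is sharp, already in the Euclidean plane.

## 2 A Converse to the Heteroscedastic Law of Large Numbers

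Let $(H,d)$ be a Hadamard space, and let $t\mapsto x\oplus_t y$, $t\in[0,1]$, be the geodesic from $x$ to $y$. We use the NPC inequality and the convexity of the metric [21, Proposition 2.3 and Corollary 2.5]:

$$d(q,x\oplus_ty)^2\le(1-t)d(q,x)^2+t\,d(q,y)^2-t(1-t)d(x,y)^2, \tag{3}$$

$$d(x\oplus_ty,x'\oplus_ty')\le(1-t)d(x,x')+t\,d(y,y'). \tag{4}$$

Let $\mathcal P$ be the set of finitely supported probability measures on $H$. For $P,Q\in\mathcal P$, let $W_1(P,Q)$ be the minimum of $\mathbb E\,d(X,Y)$ over all couplings of $X\sim P$ and $Y\sim Q$. A *contracting expectation* is a map $\beta:\mathcal P\to H$ with

$$\beta(\delta_x)=x,\qquad d(\beta(P),\beta(Q))\le W_1(P,Q).$$

We write $\beta(X)=\beta(P)$ if $X\sim P$. The Fréchet mean $b(P)=\arg\min_z\int d(z,x)^2\,dP(x)$ is an example [21, Theorem 6.3]. More generally, suppose that $T_n$ satisfies (1) and converges almost surely to a point $\beta(P)$ on i.i.d. samples from each $P\in\mathcal P$. Applying (1) to i.i.d. copies of an optimal coupling shows that $\beta$ is a contracting expectation.

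All contracting expectations agree on two-point measures:

$$\beta\big((1-t)\delta_x+t\delta_y\big)=x\oplus_ty. \tag{5}$$

Indeed, the left-hand side is a point $q$ with $d(q,x)\le t\,d(x,y)$ and $d(q,y)\le(1-t)d(x,y)$. For such $q$, the right-hand side of (3) is at most zero.

Our plan is as follows. Suppose that $z=\beta(P)$ differs from $b(P)$. We pair each atom $x_i$ of $P$ with a heavy counterweight $y_i$, so that the resulting two-point measures balance at the same point $w$. If the counterweights are close enough to $z$ on average, contraction pulls the expectation of their mixture away from $w$.

This requires continuing the geodesics from all the $x_i$ through a common point, and in a general Hadamard space geodesics need not extend. The next lemma shows that it can be done approximately. Its proof selects a good scale by the pigeonhole principle, an idea familiar from quantitative differentiation [4].

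**Lemma 1.** *Let $P=\sum_{i=1}^Np_i\delta_{x_i}\in\mathcal P$, let $z\in H$, and assume $\lambda=d(z,b(P))>0$. Let $K$ be a convex set of diameter at most $1$ containing $z$, $b(P)$ and all $x_i$. For every $\varepsilon\in(0,1)$ there are $s\in(0,1)$ and $w,y_1,\dots,y_N\in K$ such that*

$$d(y_i\oplus_sx_i,w)\le\varepsilon s\qquad\text{for all }i, \tag{6}$$

$$(1-s)\sum_{i=1}^Np_i\,d(z,y_i)\le d(z,w)-\frac{\lambda s}{2}. \tag{7}$$

*Proof.* Set $f_i(y)=d(y,x_i)^2$ and $\phi_i^ty=y\oplus_tx_i$. On $K$, the function $f_i$ is convex and 2-Lipschitz, with values in $[0,1]$. The map $\phi_i^t:K\to K$ is 1-Lipschitz by (4), and it moves each point by at most $t$.

*Step 1: the starting point.* Let $\gamma:[0,\lambda]\to K$ be the unit speed geodesic from $z$ to $b(P)$. Fix $r\in(0,\lambda)$ at which all the convex functions $f_i\circ\gamma$ are differentiable, and put

$$u_0=\gamma(r),\qquad h_i=-\tfrac12(f_i\circ\gamma)'(r).$$

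Let $f=\sum_ip_if_i$. By (3), the function $t\mapsto f(\gamma(t))-t^2$ is convex. Its left derivative at $\lambda$ is at most $-2\lambda$, because $b(P)$ minimizes $f$. Hence its derivative at $r$ is at most $-2\lambda$ as well, that is,

$$r+\sum_ip_ih_i\ge\lambda. \tag{8}$$

*Step 2: the distance to $z$.* Consider a point $y=\phi_{i_m}^{t_m}\cdots\phi_{i_1}^{t_1}u_0$, and call $\sigma=t_1+\dots+t_m$ the duration of this composition. We claim that

$$d(z,y)=r+\sum_{l=1}^mt_lh_{i_l}+o(\sigma)\qquad(\sigma\to0), \tag{9}$$

uniformly over all compositions.

Every intermediate point $y'$ is within $\sigma$ of $u_0$. Thus $(1-t)f_i(y')\ge f_i(u_0)-3\sigma$ for $t\le\sigma$, and (3) gives, for any $q\in K$,

$$d(q,\phi_i^ty')^2\le d(q,y')^2+t\big(f_i(q)-f_i(u_0)+3\sigma\big).$$

For small $\sigma$ we may take $q=q_\pm=\gamma(r\pm\sqrt\sigma)$, so that $d(q_\pm,u_0)^2=\sigma$. We sum over the steps and use $a\le(a^2+\sigma)/(2\sqrt\sigma)$ with $a=d(q_\pm,y)$. This yields

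$$d(q_\pm,y)\le\sqrt\sigma+\sum_lt_l\frac{f_{i_l}(q_\pm)-f_{i_l}(u_0)}{2\sqrt\sigma}+\frac32\sigma^{3/2}=\sqrt\sigma\mp\sum_lt_lh_{i_l}+o(\sigma).$$

The triangle inequality gives

$$r+\sqrt\sigma-d(q_+,y)\le d(z,y)\le r-\sqrt\sigma+d(q_-,y),$$

and (9) follows.

*Step 3: a commutator estimate.* For $y\in K$ and $t\in(0,1)$, set

$$g_{ij}(y,t)=\frac{f_i(\phi_j^ty)-f_i(y)}{t}.$$

Then $|g_{ij}|\le2$. Moreover, $g_{ij}$ is nondecreasing in $t$ by convexity, and it is $(4/t)$-Lipschitz in $y$. We claim that

$$d(\phi_j^t\phi_i^ty,\phi_i^t\phi_j^ty)^2\le t^2\big(g_{ij}(\phi_i^ty,t)-g_{ij}(y,t)+3t\big). \tag{10}$$

Write $q=\phi_j^t\phi_i^ty$ and $v=\phi_j^ty$. By (3),

$$d(q,\phi_i^tv)^2\le d(q,v)^2+t\big(f_i(q)-f_i(v)\big)+t^2f_i(v).$$

Here $d(q,v)^2\le d(\phi_i^ty,y)^2=t^2f_i(y)$ and $f_i(v)\le f_i(y)+2t$. Since $f_i(\phi_i^ty)=(1-t)^2f_i(y)$, we also have

$$f_i(q)-f_i(v)=(t^2-2t)f_i(y)+t\big(g_{ij}(\phi_i^ty,t)-g_{ij}(y,t)\big).$$

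After substitution the multiples of $t^2f_i(y)$ cancel, and the cubic terms sum to at most $3t^3$. This proves (10).

*Step 4: the choice of scale.* Fix an integer $M\ge11N^5/\varepsilon^2$. Let $\tau\in(0,1)$ and $\tau_k=\tau M^{-k}$. Put $G=\sum_{i,j}g_{ij}$, so that $|G|\le2N^2$. Let $R(y,t)$ be the finite set of points obtained from $y$ by at most $N$ applications of the maps $\phi_1^t,\dots,\phi_N^t$.

For $k=1,\dots,M$, let $u_k$ minimize $G(\cdot,\tau_k)$ over $R(u_{k-1},\tau_k)$. Since $G(u_0,\tau_0)-G(u_M,\tau_M)\le4N^2$, there is a $k\in\{1,\dots,M\}$ with

$$G(u_k,\tau_k)\ge G(u_{k-1},\tau_{k-1})-4N^2/M.$$

Set $s=\tau_k$ and $u=u_{k-1}$. For $y\in R(u,s)$, let

$$e_{ij}(y)=g_{ij}(y,s)-g_{ij}(u,\tau_{k-1}).$$

The monotonicity and the Lipschitz property of $g_{ij}$ give

$$e_{ij}(y)\le g_{ij}(y,\tau_{k-1})-g_{ij}(u,\tau_{k-1})\le\frac{4Ns}{\tau_{k-1}}=\frac{4N}{M}.$$

On the other hand, $\sum_{i,j}e_{ij}(y)\ge-4N^2/M$ by the choice of $u_k$ and $k$. Consequently

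$$-\frac{4N^2+4N(N^2-1)}{M}\le e_{ij}(y)\le\frac{4N}{M}.$$

Thus each $g_{ij}(\cdot,s)$ varies by at most $8N^3/M$ on $R(u,s)$. As $s\le1/M$, inequality (10) shows that

$$d(\phi_j^s\phi_i^sy,\phi_i^s\phi_j^sy)\le s\sqrt{11N^3/M}\le\varepsilon s/N\qquad\text{if }y,\ \phi_i^sy\in R(u,s). \tag{11}$$

*Step 5: conclusion.* Let $w=\phi_N^s\cdots\phi_1^su$, and let $y_i$ be the same composition with $\phi_i^s$ omitted. One passes from $\phi_i^sy_i$ to $w$ by $N-i$ interchanges of adjacent maps. Each interchange is covered by (11) and is followed only by 1-Lipschitz maps. This proves (6) for every $\tau$.

Now let $\tau\to0$ with $M$ fixed. The points $w$ and $y_i$ arise from $u_0$ by compositions of duration at most

$$N\sum_{l\ge1}\tau_l\le N\tau\le NM^Ms.$$

Hence (9) gives $d(z,w)\to r$ and $d(z,y_i)=d(z,w)-sh_i+o(s)$. Therefore

$$(1-s)\sum_ip_i\,d(z,y_i)=d(z,w)-s\Big(r+\sum_ip_ih_i\Big)+o(s).$$

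By (8), inequality (7) holds for small $\tau$. $\square$

Inequality (7) forces one of two mixtures to behave badly.

**Lemma 2.** *Let $\beta$ be a contracting expectation, $P=\sum_ip_i\delta_{x_i}$ and $z=\beta(P)$. Suppose that $\lambda>0$, $s\in(0,1)$ and $w,y_1,\dots,y_N\in H$ satisfy (7), and put $P_i=(1-s)\delta_{y_i}+s\delta_{x_i}$. Then*

$$\beta\big((1-s)\delta_z+sP\big)\ne z\qquad\text{or}\qquad d\Big(\beta\Big(\sum_ip_iP_i\Big),w\Big)\ge\frac{\lambda s}2.$$

*Proof.* Let $Q=\sum_ip_iP_i=(1-s)\sum_ip_i\delta_{y_i}+sP$. If the first alternative fails, then

$$d(z,\beta(Q))\le W_1\big((1-s)\delta_z+sP,\,Q\big)\le(1-s)\sum_ip_i\,d(z,y_i)\le d(z,w)-\frac{\lambda s}2.$$

The triangle inequality gives the second alternative. $\square$

The passage from mixtures to estimators is the usual two-hypothesis argument.

**Lemma 3.** *Let $Q=\sum_iq_iQ_i$ be a finite mixture of measures $Q_i\in\mathcal P$. Let $v,w\in H$ and $T_n:H^n\to H$. At least one of the following holds.*

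1. *$\mathbb E\,d(T_n,v)^2\ge d(v,w)^2/4$ for an i.i.d. sample from $Q$.*
2. *There are indices $i_1,\dots,i_n$ such that $\mathbb E\,d(T_n,w)^2\ge d(v,w)^2/4$ for independent $X_k\sim Q_{i_k}$.*

*Proof.* We have $d(T_n,v)^2+d(T_n,w)^2\ge d(v,w)^2/2$. If the first statement fails, then $\mathbb E\,d(T_n,w)^2\ge d(v,w)^2/4$ under $Q^{\otimes n}$. This measure is a mixture of the products $Q_{i_1}\otimes\dots\otimes Q_{i_n}$, so the same bound holds under one of them. $\square$

We can now state the lower bound. Given a contracting expectation $\beta$, finitely valued random variables $X_k$ and a point $\mu$, we write from now on

$$\mu_k=\beta(X_k),\qquad\rho_n=\max_{k\le n}d(\mu_k,\mu),\qquad D_n=\max\Big\{\rho_n,\max_{k\le n}\mathbb E\,d(X_k,\mu_k)\Big\}.$$

**Theorem 1.** *Let $H$ be a Hadamard space and let $\beta\ne b$ be a contracting expectation on $H$. Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. Then there are a finite set $F\subseteq H$ and a constant $c>0$ with the following property. For every $n$ and every map $T_n:H^n\to H$, there are independent $F$-valued random variables $X_1,\dots,X_n$ and a point $\mu\in H$ such that*

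$$\mathbb E\,d\big(T_n(X_1,\dots,X_n),\mu\big)^2\ge D_n^2\,\omega(\rho_n/D_n)+c.$$

*The first term on the right is read as $0$ if $\rho_n=0$.*

*Proof.* Choose $P=\sum_ip_i\delta_{x_i}$ with $z=\beta(P)\ne b(P)$. The assertion is invariant under rescaling of the metric. We may therefore assume that $z$, $b(P)$ and the $x_i$ lie in a ball $K$ of diameter at most $1$. Let $\lambda=d(z,b(P))$, and choose $\varepsilon\in(0,1)$ with

$$4\omega(\sqrt\varepsilon)+\varepsilon\,\omega(1)\le\lambda^2/32.$$

Take $s,w,y_i$ from Lemma 1, and let $F=\{z,x_1,\dots,x_N,y_1,\dots,y_N\}$.

Suppose that the first alternative of Lemma 2 holds. Apply Lemma 3 to the mixture $Q=(1-s)\delta_z+sP$ and the two points $\beta(Q)$ and $z$. Take $\mu=\beta(Q)$ in the first case of that lemma, and $\mu=z$ in the second. In both cases $\rho_n=0$, since $\beta(\delta_z)=\beta(P)=z$. The claim follows with $c=d(\beta(Q),z)^2/4$.

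Otherwise, apply Lemma 3 to $Q=\sum_ip_iP_i$ and the points $\beta(Q)$ and $w$. We obtain a sample and a point $\mu$ with

$$\mathbb E\,d(T_n,\mu)^2\ge\lambda^2s^2/16.$$

In the first case of Lemma 3, $\rho_n=0$. In the second case, $\mu=w$ and $X_k\sim P_{i_k}$. Then (5) and (6) give

$$\rho_n\le\varepsilon s,\qquad\mathbb E\,d(X_k,\mu_k)=2s(1-s)\,d(x_{i_k},y_{i_k})\le2s,$$

so that $D_n\le2s$.

If $\rho_n\le\sqrt\varepsilon D_n$, then $D_n^2\omega(\rho_n/D_n)\le4s^2\omega(\sqrt\varepsilon)$. If not, then $D_n\le\sqrt\varepsilon s$ and $D_n^2\omega(\rho_n/D_n)\le\varepsilon s^2\omega(1)$. In all cases this term is at most $\lambda^2s^2/32$, and the claim follows with $c=\lambda^2s^2/32$. $\square$

**Corollary 1.** *Let $\beta$ be a contracting expectation on a Hadamard space. The following are equivalent.*

1. *$\beta$ is the Fréchet mean.*
2. *There are maps $T_n:H^n\to H$ and a constant $C$ such that (2) holds, with $\mu_k=\beta(X_k)$, for all $n$, all $\mu\in H$ and all independent, finitely valued $X_1,\dots,X_n$.*

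*Proof.* If $\beta=b$, the inductive mean satisfies (2) by [12, Theorem 1]. If $\beta\ne b$, apply Theorem 1 with $\omega(t)=Ct$. For $x\in F$ we have $d(x,\mu_k)\le\mathbb E\,d(x,X_k)\le\operatorname{diam}F$. Hence (2) would imply $c\le C(\operatorname{diam}F)^2/n$ for every $n$. $\square$

Taking $\omega(t)=Ct^a$ shows that a bias term $CD_n^{2-a}\rho_n^a$ is also impossible for $\beta\neq b$, however small $a>0$ is.

The samples in Theorem 1 may have slightly different expectations. In many spaces this is unnecessary. We say that $H$ has *extendable geodesics* if every geodesic segment is part of a geodesic line. The next theorem covers finite-dimensional Hadamard manifolds, including positive definite matrices, and open books with at least two sheets.

**Theorem 2.** *Let $H$ be a locally compact Hadamard space with extendable geodesics, and let $\beta$ be a contracting expectation on $H$. The following are equivalent.*

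1. *$\beta$ is the Fréchet mean.*
2. *There are maps $T_n:H^n\to H$ such that, for every $\mu\in H$, we have $T_n\to\mu$ in probability whenever $X_1,X_2,\dots$ are independent, take values in a common finite set, and satisfy $\beta(X_k)=\mu$ for all $k$.*
3. *Every level set $\{P\in\mathcal P:\beta(P)=\mu\}$ is convex.*

*Suppose that these statements fail, and that $T_n\to\beta(P)$ almost surely on i.i.d. samples from each $P\in\mathcal P$. Then there is a sequence as in statement 2 along which $T_n$ converges almost surely to a point different from $\mu$.*

*Proof.* Statement 1 implies statement 2 by (2).

Let $Q=\sum_iq_iQ_i$ be a finite mixture with $\beta(Q_i)=\mu$ for all $i$. Draw i.i.d. labels $I_k$ with probabilities $q_i$. Given the labels, draw independent $X_k\sim Q_{I_k}$. Unconditionally, the $X_k$ are i.i.d. with law $Q$. If statement 2 holds, then $T_n\to\mu$ in probability for every sequence of labels, and hence also unconditionally. But statement 2 also gives $T_n\to\beta(Q)$. Thus $\beta(Q)=\mu$, which is statement 3.

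The same construction proves the last assertion. If statement 3 fails, choose the mixture with $\beta(Q)\ne\mu$. By Fubini's theorem, for almost every sequence of labels we have $T_n\to\beta(Q)$ almost surely.

It remains to deduce statement 1 from statement 3. Suppose that $P=\sum_ip_i\delta_{x_i}$ satisfies $z=\beta(P)\ne b(P)$. Put $w=b(P)$ and $\lambda=d(z,w)$.

The space of directions $\Sigma$ at $w$ is a complete CAT(1) space [2, Theorem II.3.19]. Under our assumptions, local geodesics in $\Sigma$ extend indefinitely [15, Sections 1.2, 4.1 and 5]. Every element of $\Sigma$ is the direction of a ray, because the compact unit sphere around $w$ maps continuously onto a dense subset of $\Sigma$.

For $x_i\ne w$, let $\theta_i=\angle_w(x_i,z)$. We claim that some ray from $w$ makes angle $\pi$ with $x_i$ and angle $\pi-\theta_i$ with $z$. If $0<\theta_i<\pi$, extend the geodesic in $\Sigma$ from the direction of $x_i$ through the direction of $z$ to total length $\pi$. A local geodesic of this length in a CAT(1) space is minimizing, so its endpoint is the required direction. If $\theta_i=0$, any extension of the geodesic from $x_i$ to $w$ will do. If $\theta_i=\pi$, use a ray through $z$.

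Let $y_i$ be the point of this ray at distance $s\,d(w,x_i)/(1-s)$ from $w$. If $x_i=w$, set $y_i=w$ and $\theta_i=0$. Then $y_i\oplus_sx_i=w$ for all $i$. The first variation formula [2, Corollary II.3.6] gives

$$d(z,y_i)=\lambda+s\,d(w,x_i)\cos\theta_i+o(s).$$

Since $w$ minimizes $\sum_ip_i\,d(\cdot,x_i)^2$, the same formula gives $\sum_ip_i\,d(w,x_i)\cos\theta_i\le0$. Hence

$$(1-s)\sum_ip_i\,d(z,y_i)\le\lambda-\lambda s+o(s),$$

and (7) holds for small $s$. By (5), the measures $P_i$ of Lemma 2 all satisfy $\beta(P_i)=w$. Both alternatives of that lemma therefore contradict statement 3. $\square$

**Remark 1.** Suppose that $\beta(P)$ is always the unique minimizer of $z\mapsto\int\ell(z,x)\,dP(x)$, for some loss function $\ell:H\times H\to\mathbb R$. Then the level sets of $\beta$ are convex. In the spaces of Theorem 2, the Fréchet mean is therefore the only contracting expectation of this form. No regularity or invariance of $\ell$ is needed.

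## 3 Other Means in Hadamard Spaces

In a Hilbert space, $b$ is the only contracting expectation. This well-known fact follows from $|\beta(P)-y|\le\int|x-y|\,dP(x)$ by letting $y$ tend to infinity in each direction. We now show that the axiomatic mean yields a different one in standard curved spaces.

The axiomatic mean $A_n$ of [5, 17] is symmetric and satisfies (1), as well as

$$A_n(x_1,\dots,x_n)=A_n(\hat x_1,\dots,\hat x_n),\qquad\hat x_i=A_{n-1}(x_1,\dots,x_{i-1},x_{i+1},\dots,x_n). \tag{12}$$

Here $A_2$ is the midpoint. For $n\ge3$, the map $(x_i)\mapsto(\hat x_i)$ divides the diameter by at least $n-1$, and $A_n$ is the common limit of its iterates. By induction on $n$, this has the following consequences.

- $A_n$ commutes with isometries and lies in the closed convex hull of its arguments.
- On a geodesic segment, $A_n$ is the arithmetic mean.
- For every $\eta>0$, a finite composition of midpoints approximates $A_n$ to within $\eta$ times the diameter of its arguments. The composition depends only on $n$ and $\eta$.

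In a locally compact Hadamard space, $A_n$ converges almost surely on i.i.d. samples from $P\in\mathcal P$ to a point $\alpha(P)$, by the strong law of [5]. Thus $\alpha$ is a contracting expectation.

The *tripod* consists of three rays glued at their origin $o$. It is a closed convex subset of every open book with at least three sheets, so the following example exists in all of these. Let $a_1,a_2,a_3$ be the three points at distance $1$ from $o$.

**Proposition 1.** *Let $X_1,X_2,\dots$ be independent, with $X_k$ uniform on $\{a_1,a_2\}$ for odd $k$ and uniform on $\{a_1,a_3\}$ for even $k$. Then $\beta(X_k)=o$ for every $k$ and every contracting expectation $\beta$. However, almost surely,*

$$A_n(X_1,\dots,X_n)\to o\oplus_\theta a_1,\qquad\theta=\frac{\sqrt5-1}{4}\sqrt{\sqrt5-2}=0.1501\ldots$$

*Proof.* The first claim is (5). Let $m(i,j,k)$ be the axiomatic mean of $i$ copies of $a_1$, $j$ copies of $a_2$ and $k$ copies of $a_3$. Regard these $n=i+j+k$ points as votes, counted in uniformly random order. Let $\pi(i,j,k)$ be the probability that $a_1$ is strictly ahead of both other candidates after every vote. We claim that

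$$m(i,j,k)=o\oplus_{\pi(i,j,k)}a_1\qquad\text{if }i\ge\max\{j,k\}. \tag{13}$$

We prove this by induction on $n$, together with the versions obtained by permuting the rays. The cases $n=1,2$ are immediate.

Suppose that $i>\max\{j,k\}$. By induction, all the points $\hat x_l$ in (12) lie on the segment $[o,a_1]$. Hence $m(i,j,k)$ lies on this segment, and its distance from $o$ is

$$\frac in\pi(i-1,j,k)+\frac jn\pi(i,j-1,k)+\frac kn\pi(i,j,k-1).$$

This equals $\pi(i,j,k)$, by conditioning on the last vote.

Suppose next that $i=j\ge k$, so that $\pi(i,j,k)=0$. The isometry exchanging the first two rays fixes $m(i,j,k)$, which must therefore lie on the third ray. If $k=i$, symmetry gives $m(i,j,k)=o$. If $k<i$, all the $\hat x_l$ lie on $[a_1,a_2]$ by induction. So does $m(i,j,k)$, and again it equals $o$. The case $i=k\ge j$ is symmetric. This proves (13).

Let $P=\frac12\delta_{a_1}+\frac14\delta_{a_2}+\frac14\delta_{a_3}$. For an i.i.d. sample from $P$, almost surely (13) applies for all large $n$. By exchangeability, the expectation of $\pi$ at the first $n$ vote counts is the probability that $a_1$ leads throughout the first $n$ votes. Letting $n\to\infty$, we get $\alpha(P)=o\oplus_\theta a_1$, where $\theta$ is the probability that $a_1$ leads forever.

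The empirical measures of the sample in the proposition also converge to $P$ almost surely. By symmetry and (1), its axiomatic means have the same limit $\alpha(P)$.

It remains to compute $\theta$. The first vote must go to $a_1$. After that, the two leads minus one perform Kreweras' walk [13] from $(0,0)$. Its steps are $(1,1)$, $(-1,0)$ and $(0,-1)$, with probabilities $\frac12,\frac14,\frac14$, and it must stay in the nonnegative quadrant.

Let $\Gamma(x,t)$ be the generating function of such walks that stay in the quadrant and end on the horizontal axis. Here $t$ marks the length and $x$ the final abscissa. By [1, Theorem 1],

$$\Gamma(x,t)=\frac1{tx}\Big(\frac1{2t}-\frac1x-\Big(\frac1V-\frac1x\Big)\sqrt{1-xV^2}\Big),$$

where $V$ is the power series in $t$ defined by $V=t(2+V^3)$.

Take $x=2^{1/3}$ and $t=2^{-5/3}$. Then $tx^2=\frac12$ and $t/x=\frac14$, so the weight of a walk is its probability. Since $t<1/3$, the series $V$ converges, and $U=V/t$ is the smallest positive root of

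$$U^3-32U+64=(U-4)(U^2+4U-16).$$

Thus $U=2\sqrt5-2$ and $xV^2=3-\sqrt5<1$. The series identity may therefore be evaluated at this point, and it gives

$$\Gamma=2-(\sqrt5-1)\sqrt{\sqrt5-2}.$$

The walk first leaves the quadrant across a given axis with probability $\Gamma/4$. Hence $\theta=\frac12(1-\Gamma/2)$, which is the stated value. $\square$

Large hyperbolic triangles resemble tripods, and this transfers the discrepancy to matrices.

**Proposition 2.** *On the positive definite $m\times m$ matrices with the affine-invariant metric, $m\ge2$, we have $\alpha\ne b$. Consequently, there are independent random matrices $X_k$ with values in a finite set and a common expectation $\alpha(X_k)=\mu$, for which $A_n$ converges almost surely to a matrix different from $\mu$.*

*Proof.* The space contains a rescaled hyperbolic plane as a closed convex subset, so it suffices to work in that plane. Take three rays from one point at mutual angles $2\pi/3$. Let $\iota_R$ map the tripod onto these rays, multiplying distances from the origin by $R$. The hyperbolic law of cosines gives

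$$d(\iota_Rx,\iota_Ry)=R\,d(x,y)+O(1)$$

uniformly in $x$ and $y$.

By (3), on the unit ball of the tripod the map $\iota_R$ commutes with midpoints up to an error $O(\sqrt R)$. By (4) and the approximation of $A_n$ by midpoints, for fixed $n$ it commutes there with $A_n$ up to an error $o(R)$.

For every $y$, relations (1) and (12) give $d(y,A_n)\le\frac1n\sum_id(y,\hat x_i)$. Thus, on i.i.d. samples, $\mathbb E\,d(y,A_n)$ is nonincreasing in $n$. Let $P$ be as in the preceding proof, let $X_k$ be i.i.d. with law $P$, and let $P_R$ be the image of $P$ under $\iota_R$. For every fixed $n$,

$$d\big(\iota_R\alpha(P),\alpha(P_R)\big)\le\mathbb E\,d\big(\iota_R\alpha(P),A_n(\iota_RX_1,\dots,\iota_RX_n)\big)=R\,\mathbb E\,d\big(\alpha(P),A_n(X_1,\dots,X_n)\big)+o(R).$$

The last expectation tends to zero as $n\to\infty$, so the left-hand side is $o(R)$. It follows that

$$\int d(\alpha(P_R),x)^2\,dP_R(x)=(1+\theta^2)R^2+o(R^2),\qquad\int d(\iota_Ro,x)^2\,dP_R(x)=R^2.$$

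Hence $\alpha(P_R)\ne b(P_R)$ for large $R$. The second assertion follows from Theorem 2. $\square$

**Remark 2.** By (4), the map $P\mapsto b(P)\oplus_t\alpha(P)$ is a contracting expectation for each $t\in(0,1]$. In the spaces above, Theorems 1 and 2 apply to it however small $t$ is.

We finally show that the Lipschitz constant $1$ in the definition of a contracting expectation is sharp.

**Proposition 3.** *Let $H=\mathbb R^2$ and $L>1$. There is a map $\beta:\mathcal P\to H$, different from $b$, that satisfies (5) and is $L$-Lipschitz for $W_1$. Its plug-in estimator $T_n=\beta(\frac1n\sum_k\delta_{X_k})$ satisfies (2) for independent, finitely valued samples, with $\mu_k=\beta(X_k)$ and $C=L^2$.*

*Proof.* Let $\eta=(L-1)/(L+1)$ and

$$\psi(u)=u+\eta\,\big(\operatorname{median}(u_1,u_2,0),\,0\big),\qquad\Psi_P(z)=\int\psi(x-z)\,dP(x).$$

The map $z\mapsto z+\Psi_P(z)$ is $\eta$-Lipschitz. Hence $\Psi_P$ has a unique zero, which we call $\beta(P)$, and

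$$(1-\eta)|z-\beta(P)|\le|\Psi_P(z)|\le(1+\eta)|z-\beta(P)|. \tag{14}$$

Since $\psi$ is $(1+\eta)$-Lipschitz, we have $|\Psi_P-\Psi_Q|\le(1+\eta)W_1(P,Q)$. By (14), $\beta$ is $L$-Lipschitz. Identity (5) follows from $\psi(tu)=t\psi(u)$ for all real $t$. If $P$ is uniform on $\{(1,1),(-1,0),(0,-1)\}$, then $b(P)=0$, whereas $\Psi_P(0)=(\eta/3,0)$. Thus $\beta\ne b$.

By (14) and independence,

$$(1-\eta)^2\,\mathbb E|T_n-\mu|^2\le\mathbb E\Big|\frac1n\sum_k\psi(X_k-\mu)\Big|^2\le(1+\eta)^2\Big[\Big(\frac1n\sum_k|\mu_k-\mu|\Big)^2+\frac1{n^2}\sum_k\mathbb E|X_k-\mu_k|^2\Big].$$

As $\frac1n\sum_k|\mu_k-\mu|\le D_n$, this is (2) with $C=L^2$. $\square$

## 4 Discussion

The stability results of [12] are of two kinds. Those that compare two samples point by point, such as the Cesàro lemma, follow from contraction and are shared by many means. The heteroscedastic inequality compares distributions only through their expectations. By Corollary 1, it is compatible with exactly one contracting expectation in each Hadamard space. There remains freedom in the choice of estimator, as the inductive mean and the sample Fréchet mean illustrate, but none in the choice of a contracting target.

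One question is left open. In an arbitrary Hadamard space, our lower bound allows the expectations of the observations to differ by an arbitrarily small fraction of $D_n$. We removed this drift only for locally compact spaces with extendable geodesics. Is the Fréchet mean the only contracting expectation with convex level sets in every Hadamard space? By Lemma 2, a version of Lemma 1 with $\varepsilon=0$ would give a positive answer.
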